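# The Price of a Risk Spectrum in Heavy-Tailed Sequential Inference

Claude

*Autonomous unpublished manuscript*

***Abstract*—Empirical likelihood gives anytime-valid upper confidence limits for a combination of the mean and CVaR, assuming only a bound on a moment of order $1+\epsilon$. The known threshold pays one more logarithm of the sample size $n$ for the CVaR term. We ask what must be paid for a whole spectrum of CVaR levels. For smooth, strictly increasing spectra, the best additive penalty has order exactly $n^{1/3}$. No other method avoids this cost: certifying a risk limit with error probability $\delta$ takes, in the worst case, $\Theta(\log^{1/3}\delta^{-1})$ samples more than the classical information bound. For general mixtures of levels bounded away from 0 and 1, we determine this excess over a range of risk limits, up to powers of $\log\log\delta^{-1}$. Every exponent in $(0,1/3]$ occurs. The moment bound is responsible for the effect: with a known bounded support, Lipschitz spectra need a penalty of only $O(\log^2 n)$.**

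## I. Introduction

A learner observes losses one at a time and wants to stop as soon as it can certify that their risk is below a given limit. This task arises in approving a trading strategy or a treatment. It also arises in best-arm identification, where the risk of the chosen arm must be bounded from above.

Agrawal, Juneja and Koolen [1] measure risk by a conic combination of the mean and the conditional value-at-risk (CVaR). They work in the class $\mathcal L$ of distributions with a known bound on a moment of order $1+\epsilon$. Building on [2], [3], they obtain anytime-valid confidence limits from two KL projections of the empirical distribution. The lower limit uses $\mathrm{KL}_{\inf}$ with threshold $\log\delta^{-1}+2\log(n+1)+1$. The upper limit uses $\widetilde{\mathrm{KL}}_{\inf}$, and the coefficient 2 becomes 3.

These coefficients count dual variables. For the lower limit, the analysis fixes the quantile at its true value, so further CVaR levels would add no variables. For the upper limit, each level adds one. Spectral risk measures [4], such as the exponential and Gini measures, mix a continuum of levels. What is the right penalty for them, and is it a real statistical cost?

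We prove the following.

- For smooth, strictly increasing spectra, the best penalty to add to $\log\delta^{-1}$ has order $n^{1/3}$ (Propositions 6 and 8).
- For these spectra, the best worst-case expected sample size over *all* tests exceeds the information bound by $\Theta(\log^{1/3}\delta^{-1})$. For other spectra, the excess is described by an effective number of levels (Theorems 1 and 3).
- With losses in $[0,1]$ and a Lipschitz spectrum, a penalty of $O(\log^2n)$ suffices (Proposition 6). An infinite-dimensional dual therefore does not by itself explain the cube root.

Concentration bounds for plug-in estimates of spectral risk appear in [5]. First-order sample complexity of sequential tests is studied in great generality in [6], [7]. For bounded means, [8] proves a central limit theorem for the stopping time. The closest predecessor of our minimax result is due to Pollak [9], who found an excess of order $\log\log\delta^{-1}$ in one-parameter exponential families; see also [10]. We know of no earlier second-order result for spectral risk. Our lower bound uses the mutual-information argument familiar from universal coding [11]. Its new ingredient is a large family of alternatives that have almost the same KL projection.

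*Roadmap:* Section II sets up the problem and proves the lower bound. Section III describes the test, and Section IV analyses it. The concentration inequalities behind the test, and their converses, are in Section V. Section VI concludes.

## II. Problem setup and lower bound

Let $p=1+\epsilon$ and $q=p/(p-1)$. After rescaling the losses, the class of [1] is
$$\mathcal L=\{\eta\in\mathcal P(\mathbb R):\ \mathbb E_\eta|X|^p\le1\}.$$
We write $Q_\eta$ for the quantile function of $\eta$, and $U$ for a uniform variable on $(0,1)$.

**Spectral risk:** A *spectrum* is a non-decreasing function $\sigma:[0,1]\to(0,\infty)$. Its risk measure is
$$o(\eta)=\int_0^1\sigma(u)Q_\eta(u)\,du.$$
The metric of [1] has $\sigma(u)=\alpha_1+\alpha_2\mathbf 1\{u>\pi\}/(1-\pi)$. Each further jump of $\sigma$ adds a CVaR level.

By the rearrangement inequality, $o(\eta)$ is the maximum of $\mathbb E[\sigma(U)Y]$ over all couplings with $Y\sim\eta$. Hence $o$ is concave. The moment bound makes $\mathcal L$ weakly compact and uniformly integrable, so $o$ is continuous on $\mathcal L$. Hölder's inequality gives $o\le x^*:=\|\sigma\|_q$ on $\mathcal L$, with equality only for the quantile function $Q^*=(\sigma/x^*)^{q-1}$.

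Fix a risk limit $x\in(0,x^*)$, and put
$$\mathcal C=\{\kappa\in\mathcal L:o(\kappa)\ge x\},\qquad K(\nu)=\widetilde{\mathrm{KL}}_{\inf}(\nu,x)=\inf_{\kappa\in\mathcal C}\mathrm{KL}(\nu,\kappa).$$
The set $\mathcal C$ is convex and compact. Define $u_0\in(0,1)$ by $\int_{u_0}^1\sigma^q=x^q$, and fix $0<k<\log(1/u_0)$. Throughout, $c$ and $C$ are positive constants that depend only on $\epsilon,\sigma,x,k$ and may change between occurrences.

**Tests:** Let $b=\log\delta^{-1}$. A *$\delta$-correct test* is a possibly randomized stopping time $\tau$ for i.i.d. samples such that $\mathbb P_\kappa(\tau<\infty)\le\delta$ for all $\kappa\in\mathcal C$. Every anytime-valid upper confidence limit gives one, by stopping when the limit falls below $x$. The classical information bound is $\mathbb E_\nu\tau\ge b/K(\nu)$. We study the minimax excess
$$\mathrm{Ex}(\delta)=\inf_{\tau\ \delta\text{-correct}}\ \sup_{\nu\in\mathcal L:\,K(\nu)\ge k}\left\{\mathbb E_\nu\tau-\frac b{K(\nu)}\right\}.$$

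**Effective number of levels:** Let $\lambda$ be a probability measure on a compact interval $S$. Let $\mathcal N_\lambda(t)$ be the least number of intervals $I$ that cover $S$ and each satisfy
$$t\,\lambda(I)\,|I|^2\le1.$$
The intervals need not be closed and may be single points. Such partitions go back to [12]. Subdividing the intervals gives
$$\mathcal N_\lambda(t')\le\big\lceil\sqrt{t'/t}\,\big\rceil\,\mathcal N_\lambda(t).\tag{1}$$
We write $\mathcal N$ when $\lambda$ is the law of $\sigma(U)$ on $[\sigma(0),\sigma(1)]$. With $d$ CVaR levels, $\mathcal N\le2d+1$.

Call $\sigma$ *non-singular* if the law of $\sigma(\max(U,u_0))$ has a non-zero absolutely continuous part. A strictly increasing $C^1$ spectrum is non-singular for every $x$.

**Theorem 1 (Lower bound):** For all sufficiently small $\delta$:

(a) if $\sigma$ is non-singular, then $\mathrm{Ex}(\delta)\ge cb^{1/3}$;

(b) if $\sigma$ is constant on $[0,u_0]$, then $\mathrm{Ex}(\delta)\ge c\,\mathcal N(b)/\log b-C$.

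We first locate the parts of the spectrum that $n$ samples can resolve. Below, $2I$ is the interval with the same centre as $I$ and twice its length. The radius in the proof is modelled on that of [13].

**Lemma 2:** Let $\lambda$ be a probability measure on a compact interval $S$, and let $n\ge2$. There are disjoint intervals $I_j=[v_j-r_j,v_j+r_j]$, $1\le j\le N$, with $r_j\le|S|+1$ and
$$nr_j^2\lambda(I_j)\ge1,\qquad nr_j^2\lambda(2I_j)\le46.\tag{2}$$
Their number satisfies $c\,\mathcal N_\lambda(n)/\log n\le N\le Cn^{1/3}$. If $\lambda$ has a non-zero absolutely continuous part, then $N\ge cn^{1/3}$ for large $n$. Here the constants depend on $\lambda$ and $S$.

*Proof.* For $v\in S$, let $r(v)$ be the least $r$ with $nr^2\lambda([v-r,v+r])\ge1$. Then $n^{-1/2}\le r(v)\le|S|+1$, and
$$n\lambda(I)|I|^2<1\quad\text{whenever } v\in I \text{ and } |I|<r(v).\tag{3}$$
Call $v$ *good* if $r(v')\ge r(v)/2$ for all $v'\in S$ within distance $2r(v)$ of $v$. Take a maximal disjoint family of intervals $I_j$ with good centres $v_j$ and radii $r_j=r(v_j)$. Cutting $2I_j$ into nine equal pieces and applying (3) gives (2).

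If $v$ is not good, move to a point $v'$ that witnesses this, and repeat. Each move more than halves the radius. We therefore reach a good $v'$ with $r(v')\le r(v)$ and $|v-v'|\le4r(v)$. By maximality, $|v'-v_j|\le r(v')+r_j$ for some $j$. If $r_j\ge r(v')$, the goodness of $v_j$ gives $r_j\le2r(v')$. In either case,
$$d(v):=\min_j|v-v_j|\le7r(v).\tag{4}$$

The points with $d(v)\le n^{-1/2}$ are covered by $2N$ intervals of length $n^{-1/2}$. Those with $t<d(v)\le2t$ are covered by at most $16N$ intervals of length $t/8$, each containing such a point. By (3) and (4), all these intervals satisfy $n\lambda(I)|I|^2\le1$. Summing over dyadic $t$ gives $\mathcal N_\lambda(n)\le CN\log n$.

By Hölder's inequality and disjointness,
$$N\le\sum_j\big(n\lambda(I_j)r_j^2\big)^{1/3}\le n^{1/3}\Big(\sum_jr_j\Big)^{2/3}\le Cn^{1/3}.$$

Finally, suppose that $\lambda$ has an absolutely continuous part. Lebesgue's differentiation theorem gives $c'>0$ and a set $E\subset S$ of positive Lebesgue measure on which $\lambda([v-r,v+r])\ge c'r$ for all $r\le c'$. For large $n$, we have $r(v)\le(c'n)^{-1/3}$ on $E$. Then (4) gives $|E|\le14N(c'n)^{-1/3}$. ∎

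**The hard null distribution:** For $a\ge0$, let
$$\Psi(a,z)=|z|^p/p+a^q/q-az\ge0$$
be the gap in Young's inequality. For $a>0$,
$$\Psi(a,z)\ge c\,(|z|+a^{q-1})^{p-2}\,(z-a^{q-1})^2.\tag{5}$$
Indeed, homogeneity reduces this to $a=1$. The ratio of the two sides is then positive and continuous for $z\neq1$, with positive limits at $1$ and $\pm\infty$.

Put
$$v_0=\sigma(u_0),\qquad V(u)=\sigma(\max(u,u_0)),\qquad y(v)=(v/x)^{q-1}.$$
Let $\eta_0$ be the law of $y(\sigma(U))\mathbf 1\{U>u_0\}$. The choice of $u_0$ gives $\mathbb E_{\eta_0}|X|^p=1$ and $o(\eta_0)=x$, so $\eta_0\in\mathcal C$.

Apply Lemma 2 to the law $\lambda$ of $V(U)$ on $S=[v_0,\sigma(1)]$. Relabel so that $I_1,\dots,I_{N-1}$ avoid $v_0$. For $j<N$, the sets $Y_j=y(I_j\cap S)$ are disjoint subsets of $(0,\infty)$, and $\eta_0(Y_j)=\lambda(I_j)$.

Let $\rho=q/(u_0(v_0/x)^q)$. By (5), there is $c_1\in(0,1]$ such that $\rho\Psi(v/x,y(v'))\ge c_1(v-v')^2$ for all $v,v'\in S$. For $J\subset\{1,\dots,N-1\}$, define
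$$g_J=\frac1{u_0}\mathbf 1_{\{0\}}+c_1\sum_{j\in J}r_j^2\,\mathbf 1_{Y_j}.$$
We claim that, for all $u$ and $z$,
$$g_J(z)\le\rho\left[\frac{|z|^p}p-\frac{\sigma(u)z}x+\frac{(V(u)/x)^q}q\right]+\sum_{j\in J}r_j^2\,\mathbf 1\{V(u)\in2I_j\}.$$
The bracket is positive for $z<0$, and is at least $\Psi(V(u)/x,z)$ for $z\ge0$. This settles every $z$ with $g_J(z)=0$. At $z=0$, the first term is at least $1/u_0$. At $z=y(v')$ with $v'\in I_j$ and $j\in J$, either $V(u)\in2I_j$ or $|V(u)-v'|\ge r_j$. In both cases the right side is at least $c_1r_j^2$.

Now substitute $z=Q_\kappa(u)$ for $\kappa\in\mathcal C$, and integrate over $u$. The bracket integrates to at most
$$\frac1p-1+\frac{1+u_0(v_0/x)^q}q=\frac1\rho.$$
By (2), $\mathbb E_\kappa g_J\le1+46|J|/n$. The Donsker–Varadhan inequality $\mathrm{KL}(\nu,\kappa)\ge\mathbb E_\nu\log g-\log\mathbb E_\kappa g$ then gives
$$K(\nu)\ge\mathbb E_\nu\log g_J-46|J|/n\quad\text{for every }\nu.\tag{6}$$

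*Proof of Theorem 1.* Let $R=\max\{e,1/u_0,(|S|+1)^2\}$, and use the construction above with $n=\lfloor b/(2\log R)\rfloor$. Let $L$ be a large integer constant, chosen below. Form $M=\lfloor(N-1)/L\rfloor$ disjoint groups of $L$ indices. Let $J$ contain one uniformly chosen index from each group, independently across groups, and set
$$\nu_J=\Big(1-\frac Mn\Big)\delta_0+\frac1n\sum_{j\in J}\eta_0(\,\cdot\mid Y_j).$$

The density $d\nu_J/d\eta_0$ is at most $1/u_0$ at zero. By (2), it is at most $r_j^2$ on $Y_j$. In particular, it is bounded by $R$. Writing $D_J=\mathrm{KL}(\nu_J,\eta_0)\le\log R$, we obtain from (6) that
$$K(\nu_J)\le D_J\le K(\nu_J)+(46+\log c_1^{-1})M/n.\tag{7}$$
Also,
$$D_J\ge\Big(1-\frac Mn\Big)\log\frac{1-M/n}{u_0}-\frac{M\log n}n.$$
Since $M\le Cn^{1/3}$, it follows that $K(\nu_J)\ge k$ for small $\delta$. The sets $Y_j$ are uniformly bounded, so $\nu_J\in\mathcal L$ for small $\delta$ as well.

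Let $\tau$ be $\delta$-correct. We may assume that its mean is finite under every $\nu_J$. A change of measure gives $\mathbb P_{\nu_J}(\tau\le n)\le R^n\delta\le\sqrt\delta$. Hence $\tau'=\max(\tau,n)$ satisfies $\mathbb E_{\nu_J}\tau'\le\mathbb E_{\nu_J}\tau+1$ for small $\delta$.

Let $P_J$ and $P_0$ be the laws of the history up to $\tau'$ under $\nu_J$ and $\eta_0$, and let $\bar P$ be the average of the $P_J$. Wald's identity and the chain rule give
$$\operatorname*{avg}_J\,D_J\,\mathbb E_{\nu_J}\tau'=\operatorname*{avg}_J\,\mathrm{KL}(P_J,P_0)=\mathrm{KL}(\bar P,P_0)+I(J;\text{history}).$$
The event $\{\tau'<\infty\}$ has probability 1 under $\bar P$ and at most $\delta$ under $P_0$. So the first term on the right is at least $b$.

The history contains the first $n$ samples. A sample in $Y_j$ reveals the index chosen in that group, and a given group remains unrevealed with probability $(1-1/n)^n\le1/2$. The mutual information is therefore at least $\frac12M\log L$.

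Thus some $J$ satisfies $D_J\mathbb E_{\nu_J}\tau'\ge b+\frac12M\log L$. By (7), $b/K(\nu_J)-b/D_J\le C_1M$, where $C_1$ does not depend on $L$. Consequently,
$$\mathbb E_{\nu_J}\tau-\frac b{K(\nu_J)}\ge M\left(\frac{\log L}{2\log R}-C_1\right)-1.$$
Choose $L$ so that the factor multiplying $M$ is at least 1. Then $\mathrm{Ex}(\delta)\ge cN-C$, and both claims follow from Lemma 2 and (1). ∎

The hard instances are bounded losses that equal zero except with probability $O(b^{-2/3})$. The test pays for not knowing where the rare losses lie.

## III. The test

Let $\hat\eta_n$ be the empirical distribution of the first $n$ samples, and define
$$\Gamma_n=\sup_{\eta\in\mathcal C}\ \log\mathbb E_\eta\exp\big(nK(\hat\eta_n)\big).$$
Markov's inequality and a union bound give, for every $\eta\in\mathcal C$,
$$\mathbb P_\eta\big(\exists n:\ nK(\hat\eta_n)\ge\log\delta^{-1}+\Gamma_n+2\log(n+1)\big)\le\delta.\tag{8}$$
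For $o(\eta)=x$, this has the form of the second inequality in [1, Proposition 3]. Our test $\tau_\delta$ stops at the first crossing in (8), and is therefore $\delta$-correct. The bounds of Proposition 6 below can be used in place of $\Gamma_n$.

**Computing the statistic:** By Lemma 5 below and the Donsker–Varadhan inequality, $nK(\hat\eta_n)$ is the value of a convex program in $n+2$ non-negative variables. It maximizes $\sum_i\log g_i$ subject to
$$\rho_1-\rho_2x+\int_0^1\sup_z\Big\{\max_ig_i\mathbf 1\{z=X_i\}-\rho_1|z|^p+\rho_2\sigma(u)z\Big\}\,du\le1.$$

## IV. Theoretical guarantees

Say that $\sigma$ has *interior levels* if it is constant on $[0,\pi_0]$ and on $[\pi_1,1]$, for some $0<\pi_0<\pi_1<1$.

**Theorem 3 (Upper bound):** For all sufficiently small $\delta$, and all $\nu\in\mathcal L$ with $K(\nu)\ge k$,
$$\mathbb E_\nu\tau_\delta\le\frac b{K(\nu)}+Cb^{1/3}.$$
If $\sigma$ has interior levels, the same bound holds with $\mathcal N(b)\log^2b$ in place of $b^{1/3}$.

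Together with Theorem 1, this gives our main result.

**Corollary 4:** If $\sigma$ is non-singular, then
$$\mathrm{Ex}(\delta)=\Theta\big(\log^{1/3}\delta^{-1}\big).$$
If $\sigma$ has interior levels and $x^q\ge\int_{\pi_0}^1\sigma^q$, then for small $\delta$,
$$c\,\frac{\mathcal N(b)}{\log b}-C\ \le\ \mathrm{Ex}(\delta)\ \le\ C\,\mathcal N(b)\log^2b.$$

For example, let the law of $\sigma(U)$ be the equal mixture of $\delta_1$, $\delta_2$ and the symmetric Cantor measure of dimension $s\in(0,1)$ on $[1,2]$. This spectrum has interior levels. Covering by the two endpoints and by the Cantor intervals and gaps of one generation gives $\mathcal N(t)\le Ct^{s/(s+2)}$. The reverse inequality holds because every interval $I$ has Cantor mass at most $C|I|^s$. Hence $\mathrm{Ex}(\delta)=b^{s/(s+2)+o(1)}$, and every exponent in $(0,1/3)$ occurs.

The proof of Theorem 3 uses a dual representation. Let $\mathcal E$ be the set of functions $g=e^f$, with $f$ bounded and continuous, such that $\mathbb E_\kappa g\le1$ for all $\kappa\in\mathcal C$. The first part of the next lemma is a standard duality; see [14] for a general theory. The second part plays the role of the CVaR dual in [2].

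**Lemma 5 (Dual representation):** For every $\nu$, we have $K(\nu)=\sup_{g\in\mathcal E}\mathbb E_\nu\log g$. For each $g\in\mathcal E$, there are $\rho_1,\rho_2\in[0,C]$ such that the positive convex function
$$h(v)=\sup_z\{g(z)-\rho_1|z|^p+\rho_2vz\}$$
satisfies
$$\rho_1-\rho_2x+\int_0^1h(\sigma(u))\,du\le1.\tag{9}$$

*Proof.* We have $\mathrm{KL}(\nu,\kappa)=\sup_f\{\mathbb E_\nu f+1-\mathbb E_\kappa e^f\}$, over bounded continuous $f$. The expression is concave in $f$, affine in $\kappa$, and continuous in each. Since $\mathcal C$ is compact and convex, Sion's minimax theorem exchanges $\inf_\kappa$ and $\sup_f$. Normalizing $e^f$ by $\sup_\kappa\mathbb E_\kappa e^f$ and using $1-t\le-\log t$ gives $K(\nu)\le\sup_g\mathbb E_\nu\log g$. The reverse inequality is that of Donsker and Varadhan.

Next, consider the convex set of joint laws of $(U,Y)$ with $U$ uniform and $\mathbb E|Y|^p<\infty$. On this set, the linear constraints $\mathbb E|Y|^p\le1$ and $\mathbb E[\sigma(U)Y]\ge x$ imply $\mathbb Eg(Y)\le1$. Both constraints hold strictly for $Y=tQ^*(U)$, where $x/x^*<t<1$ is fixed. Lagrange duality therefore gives $\rho_1,\rho_2\ge0$ such that, on the whole set,
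$$\mathbb E\big[g(Y)-\rho_1|Y|^p+\rho_2\sigma(U)Y\big]\le1-\rho_1+\rho_2x.$$
Inserting $Y=tQ^*(U)$ gives $\rho_1(1-t^p)+\rho_2(tx^*-x)\le1$, which bounds the multipliers. To obtain (9), let $Y$ maximize the integrand among the first $m$ rationals, given $U$, and let $m\to\infty$. ∎

From now on, $S=[\sigma(0),\sigma(1)]$. Define
$$g^+(z)=\rho_1|z|^p-\phi(z),\qquad\phi(z)=\sup_{v\in S}\{\rho_2vz-h(v)\}.\tag{10}$$
The function $\phi$ is convex and $C$-Lipschitz, with $|\phi(0)|\le C$. Hence $g\le g^+\le C(1+|z|^p)$. Taking $v=\sigma(u)$ at $z=Q_\eta(u)$ and using (9) shows that $\mathbb E_\eta g^+\le1$ for all $\eta\in\mathcal C$.

*Proof of Theorem 3.* By Proposition 6 below,
$$\Gamma_n+2\log(n+1)\le\bar r\,(1+n/b)\quad\text{for all }n,$$
with $\bar r=Cb^{1/3}$. With interior levels, this also holds for $\bar r=C\mathcal N(b)\log^2b$. To see this, use part (b) of that proposition and (1) when $n\le b^2$, and part (a) when $n>b^2$. Take the smaller available $\bar r$, so that $\bar r/b\le k/4$ for small $\delta$.

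Choose $g\in\mathcal E$ with $m=\mathbb E_\nu\log g\ge3k/4$. We have $nK(\hat\eta_n)\ge\sum_{i\le n}\log g(X_i)$. The test therefore stops no later than the random walk with steps $Z_i=\log g(X_i)-\bar r/b$ first exceeds $b+\bar r$.

Lorden's inequality [15] bounds the expected overshoot of such a walk by $\mathbb EZ_+^2/\mathbb EZ$. Here $\mathbb EZ\ge k/2$ and $\mathbb EZ_+^2\le\mathbb E_\nu g\le C$. By Wald's identity,
$$\mathbb E_\nu\tau_\delta\le\frac{b+\bar r+C}{m-\bar r/b}\le\frac bm+C\bar r.$$
Let $m$ increase to $K(\nu)$. ∎

## V. Concentration of $\widetilde{\mathrm{KL}}_{\inf}$

**Proposition 6:** For all $n\ge1$:

(a) $\Gamma_n\le Cn^{1/3}$.

(b) If $\sigma$ has interior levels, then $\Gamma_n\le C\mathcal N(n)\log^2(2n)$.

(c) If $\mathcal L$ is replaced by $\mathcal P([0,1])$, the spectrum is Lipschitz, and $0<x<\int\sigma$, then $\Gamma_n\le C\log^2(2n)$.

*Proof of (a).* Bronshtein's theorem [16] states that the convex 1-Lipschitz functions from $[-1,1]$ to $[-1,1]$ have a uniform $\theta$-net of size at most $\exp(C\theta^{-1/2})$.

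Fix $\theta\in(0,1]$. For each $j\ge0$, rescale this theorem to approximate the functions $\phi$ in (10) on $[-2^j,2^j]$, with accuracy $c\theta2^{jp}$. Use the $j$th approximation on $2^{j-1}<|z|\le2^j$, and the zeroth on $[-1,1]$. The logarithms of the net sizes sum to at most
$$C\sum_{j\ge0}\theta^{-1/2}2^{-j\epsilon/2}\le C\theta^{-1/2}.$$
Discretize $\rho_1$ as well, and shift the approximations upwards. We obtain a family $\mathcal F$ with $\log|\mathcal F|\le C\theta^{-1/2}$, such that each $g^+$ satisfies
$$g^+\le f\le g^+ +\theta(1+|z|^p)$$
for some $f\in\mathcal F$. Discard the unused $f$. Each remaining one has $\mathbb E_\eta f\le1+2\theta$ for $\eta\in\mathcal C$.

By Lemma 5, $e^{nK(\hat\eta_n)}\le\sum_{f\in\mathcal F}\prod_if(X_i)$. Hence $\Gamma_n\le C\theta^{-1/2}+2n\theta$. Take $\theta=n^{-2/3}$. ∎

For the other two parts, we represent the fine structure of $g$ as an average of step functions, in the spirit of Maurey's method [17]. Fix $\eta\in\mathcal C$, put $Q=Q_\eta$, and write $X_i=Q(U_i)$ with independent uniform $U_i$. For a positive integrable $f$ on $(0,1)$, let
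$$W_n(f)=\sum_{i=1}^n\log f(U_i)-n\Big(\int f-1\Big).$$
Then $\mathbb Ee^{W_n(f)}\le1$.

**Lemma 7:** Let $G>0$ be integrable. Let $H$ be a random function with $|H|\le C_0G$, whose mean $\bar H$ satisfies $G+\bar H>0$. Then
$$W_n(G+\bar H)\le\mathbb E_HW_n\big(Ge^{H/G}\big)+e^{C_0}n\,\mathbb E_H\!\int H^2/G.$$

*Proof.* Use $\log(G+\bar H)\le\log G+\bar H/G$ in the sum. Use $Ge^{H/G}\le G+H+e^{C_0}H^2/G$ in the integral. ∎

In both applications, $Ge^{H/G}=f_{\vartheta,t}$ is determined by a label $\vartheta$ in a finite set $\Theta$ and a random vector $t$ of cut points. Neither this family nor the law of $t$ depends on $g$. By Jensen's inequality,
$$\exp\big(\mathbb E_HW_n(Ge^{H/G})\big)\le\sum_{\vartheta\in\Theta}\mathbb E_t\,e^{W_n(f_{\vartheta,t})}.$$
The right side is free of $g$ and has mean at most $|\Theta|$. So, if every $g\in\mathcal E$ satisfies
$$\sum_i\log g(X_i)\le\mathbb E_HW_n\big(Ge^{H/G}\big)+a_n,\tag{11}$$
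then $\log\mathbb E_\eta e^{nK(\hat\eta_n)}\le a_n+\log|\Theta|$.

*Proof of (b).* Fix $g\in\mathcal E$. The law $\lambda$ of $\sigma(U)$ has atoms at both ends of $S$. Hence (9) and convexity give $h\le C$ on $S$.

Write $\rho_1=\gamma^p/p$ and $\rho_2=\beta\gamma$. If $\rho_1=0$, finiteness of $h$ forces $\rho_2=0$, and we take $\beta=0$. Since $g>0$, we have $w(v):=h(v)-(\beta v)^q/q\ge0$. Thus $\beta$, $\gamma$ and $w$ are bounded by $C$, and
$$g(z)\le\Psi(\beta v,\gamma z)+w(v)\quad\text{for all }z\text{ and all }v\in S.$$

Round $\beta$ and $\gamma$ to multiples of $1/n$. With the rounded values, put $\Phi(v,u)=\Psi(\beta v,\gamma Q(u))$ and $A(u)=\Phi(\sigma(u),u)$. The rounding error is at most $\chi(u)=C(1+|Q(u)|^p)/n$, where we take $C\ge1$. By (9),
$$g(Q(u))\le\Phi(v,u)+w(v)+\chi(u),\qquad\int(A+w\circ\sigma+\chi)\le1+\frac Cn.\tag{12}$$

For $u\in(\pi_0,\pi_1)$, Markov's inequality gives $|Q(u)|\le C$, so $A(u)\le C$. For such $u$ and $v\in S$, inequality (5) gives
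$$(\partial_v\Phi)^2\le C\beta^2\big(|\gamma Q(u)|+(\beta v)^{q-1}\big)^{2-p}\,\Phi\le C\Phi.$$
For $p\le2$, the last step holds because every factor is bounded. For $p>2$, the coefficient of $\Phi$ is at most $C\beta^qv^{q-2}$. (If $\beta=0$, the derivative vanishes.) Therefore $\sqrt{\Phi(\cdot,u)}$ is $C$-Lipschitz on $S$.

Take a cover of $S$ by $\mathcal N(n)$ subintervals, as in the definition of $\mathcal N$. Assign to each $u\in(\pi_0,\pi_1)$ the first interval $I$ containing $\sigma(u)$, and the least $\omega\in2^{\mathbb Z}$ with
$$\omega\ge\max\big\{\sqrt{A(u)},\,|I|,\,n^{-1/2}\big\}.$$
This gives at most $C\mathcal N(n)\log(2n)$ strata $E=(I,\omega)$. For $u$ in stratum $E$ and $v\in I$, the Lipschitz bound gives $\Phi(v,u)\le A(u)+C_2\omega|v-\sigma(u)|$. Define
$$w_E(v)=\inf_{v'\in I}\{w(v')+C_2\omega|v-v'|\}.$$
This function is $C_2\omega$-Lipschitz and lies between 0 and $w$ on $I$. By (12), on the stratum,
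$$g\circ Q\le A+\chi+w_E\circ\sigma.$$

Let $m_E$ be $w_E(\inf I)$, rounded up to a multiple of $1/n$. Draw $t_E$ uniformly from $I$, and then a sign $\zeta_E$ with conditional mean $w_E'(t_E)/(C_2\omega)$. Do this independently for all strata. On the stratum $E$, set
$$G=A+\chi+|I|^2+m_E,\qquad H=\zeta_E\,C_2\omega|I|\,\mathbf 1\{\sigma>t_E\},$$
with $H=0$ if $|I|=0$. Then $\bar H=w_E\circ\sigma-w_E(\inf I)$. Since $G\ge\omega^2/4$, we also have $|H|\le CG$ and $H^2/G\le C|I|^2$.

On $(0,\pi_0]$ and $[\pi_1,1)$, where $\sigma$ is constant, let $H=0$. There, let $G$ be $A+\chi$ plus the value of $w\circ\sigma$ rounded up to a multiple of $1/n$.

Now $g\circ Q\le G+\bar H$ everywhere. Since $n\sum_I\lambda(I)|I|^2\le\mathcal N(n)$, we get
$$n\Big(\int(G+\bar H)-1\Big)\le C\mathcal N(n),\qquad n\int H^2/G\le C\mathcal N(n).$$
Lemma 7 yields (11) with $a_n=C\mathcal N(n)$. The label consists of $\beta$, $\gamma$ and all pairs $(m_E,\zeta_E)$. Hence $\log|\Theta|\le C\mathcal N(n)\log^2(2n)$. ∎

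*Proof of (c).* Lemma 5 and (10) hold with $z\in[0,1]$ and $\rho_1=0$, using $Y=1$ as the strictly feasible point. Write $\rho=\rho_2$. The function $g^+$ is positive, bounded by $C$, and concave. Its derivative is $-\rho v(t)$ almost everywhere, for a non-decreasing $v:[0,1]\to S$. Let $F$ be the distribution function of $\eta$, and put $\xi(t)=v(t)-\sigma(F(t))$.

We have $h(v)\ge g^+(z)+\rho vz$ for all $v\in S$ and $z\in[0,1]$. Together with (9) and $o(\eta)\ge x$, this gives
$$1-\mathbb E_\eta g^+\ge\rho\int_0^1\max_{z\in[0,1]}\int_{Q(u)}^z\big(\sigma(u)-v(t)\big)\,dt\,du.$$
By monotonicity of $v$ and Fubini's theorem, the right side equals
$$\rho\int_0^1\left[\int_0^{F(t)}(\sigma(u)-v(t))_+\,du+\int_{F(t)}^1(v(t)-\sigma(u))_+\,du\right]dt.$$
The spectrum is Lipschitz and takes the value $v(t)$, so the bracket is at least $c\,\xi(t)^2$. Thus
$$\mathbb E_\eta g^+\le1-c\rho\int_0^1\xi^2.\tag{13}$$

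Fix a small constant $\theta\in(0,1]$. Choose geometrically spaced knots $0=z_0<\dots<z_m=1$, with $m\le C\theta^{-1}\log(2n)$ and
$$\ell_j:=z_j-z_{j-1}\le\theta(1-z_j+1/n).$$
On the $j$th cell,
$$g^+(z)=g^+(z_j)+\rho\int_z^{z_j}\sigma(F(t))\,dt+\rho\int_z^{z_j}\xi(t)\,dt.$$
Let $G$ be the sum of the first two terms, with $g^+(z_j)$ and $\rho$ rounded up to multiples of $1/n$. Then $G\ge1/n$. Since $g^+(z_j)\ge\rho\sigma(0)(1-z_j)$, we also have $G\ge c\rho\ell_j/\theta$.

Draw $t_j$ uniformly from the cell, independently over $j$. Let $\zeta_j$ be an unbiased random rounding of $\rho\ell_j\xi(t_j)$ to an adjacent multiple of $1/n$. On the cell, put $H=\zeta_j\mathbf 1\{z<t_j\}$. Its mean is the third term above, so $g^+\le G+\bar H\le g^+ +C/n$.

Regard $G$ and $H$ as functions of $u$ through $z=Q(u)$. With constants independent of $\theta$,
$$|H|\le CG,\qquad\mathbb E_H\int H^2/G\le C\theta\rho\int_0^1\xi^2+\frac2n.$$
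For small $\theta$, the deficit in (13) absorbs the error term of Lemma 7. Hence (11) holds with $a_n=C$. The label consists of $2m+1$ bounded multiples of $1/n$, so $\log|\Theta|\le C\log^2(2n)$. ∎

We end by showing that the order of the penalty in (a) cannot be improved, and that the restriction $x<x^*$ is needed.

**Proposition 8:** Let $\sigma$ be non-singular, and let $n$ be large. Suppose that $r\ge0$ satisfies
$$\mathbb P_{\eta_0}\big(n\widetilde{\mathrm{KL}}_{\inf}(\hat\eta_n,o(\eta_0))\ge\log\delta^{-1}+r\big)\le\delta\quad\text{for all }\delta\in(0,1).$$
Then $r\ge cn^{1/3}$. Moreover, there is $\eta\in\mathcal L$ for which $\widetilde{\mathrm{KL}}_{\inf}(\hat\eta_n,o(\eta))$ is almost surely infinite from some $n$ onwards.

*Proof.* Use the construction of Section II, and let
$$\bar g=u_0^{-1}\mathbf 1_{\{0\}}+e^{-46}c_1\sum_{j<N}r_j^2\,\mathbf 1_{Y_j}.$$
Apply (6) to $\hat\eta_n$, with $J$ indexing the sets $Y_j$ that contain a sample. This gives $e^{nK(\hat\eta_n)}\ge Z:=\prod_i\bar g(X_i)$. By (2) and Lemma 2,
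$$\mathbb E_{\eta_0}Z\ge\big(1+c(N-1)/n\big)^n\ge\exp(cn^{1/3}).$$
On the other hand, $Z\le R^n$, and the hypothesis gives $\mathbb P_{\eta_0}(Z\ge t)\le e^r/t$. Integrating, $\mathbb E_{\eta_0}Z\le e^r(1+n\log R)$. The first claim follows.

For the second, let $\eta$ have quantile function $Q^*$. It is the only member of $\mathcal L$ with risk $x^*$, so the statistic equals $\mathrm{KL}(\hat\eta_n,\eta)$. This is infinite once a sample falls outside the atoms of $\eta$. That happens almost surely, because $\eta$ is not purely atomic. ∎

## VI. Conclusion

Under a moment bound, the extra logarithm that [1] pays for one CVaR level becomes a cube root for a smooth spectrum of levels. Every sequential test incurs the corresponding worst-case cost, and empirical likelihood attains it up to a constant factor.

Several questions remain. We have not identified the constant in front of the cube root. For singular spectra, our two bounds differ by powers of $\log\log\delta^{-1}$, and they are matched only under the conditions of Corollary 4. Our thresholds are additive in $\log\delta^{-1}$ and are designed for small $\delta$, so other forms may be better when $\delta$ is fixed and $n$ is large. Finally, it would be useful to determine the corresponding excess in best-arm identification with several unknown arms.
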